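# GENERALIZED CROSS-VALIDATION AS A METHOD FOR CHOOSING AMONG MONOTONE SPECTRAL FILTERS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Take $n$ independent observations from a linear model with centered Gaussian predictors and Gaussian errors, and estimate the coefficients by weighting the sample principal components. The usual formula for generalized cross-validation (GCV) estimates the error on a new observation for ridge weights, but it can fail for other weights. We return to the original definition of GCV, which is PRESS in coordinates where the Gram matrix is circulant, and evaluate it in closed form for arbitrary weights. Outside an event of probability $Cn^{-1/30}$, the resulting criterion is within $C\kappa^{-6}n^{-1/30}Ey^2$ of the realized prediction error. This holds simultaneously for all monotone weight sequences that keep a computable margin $\kappa\ge n^{-1/10}$ from unstable interpolation. The constant is absolute: nothing is assumed about the dimension, the covariance, its eigenvalue gaps, the coefficients or the noise level. Hard truncation and data-dependent weights are included. No estimate can be uniformly accurate over all subsets of the components.

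## 1. Introduction

Let

$$y=X\beta+\varepsilon , \tag{1.1}$$

where the $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The parameters $\Sigma\ne0$, $\beta$ and $\sigma\ge0$ are unknown and unrestricted.

Write $K=XX^T$ and let $\nu$ be its rank. Almost surely its eigenvalues satisfy $d_1>\dots>d_\nu>0$. Put $d_j=0$ for $j>\nu$. Let $u_j$ be orthonormal eigenvectors and put $\tilde y_j=u_j^Ty$. A *filter* $\varphi=(\varphi_1,\dots,\varphi_\nu)$ gives the estimate

$$\hat\beta(\varphi)=X^T\sum_{j\le\nu}\varphi_j\,\frac{\tilde y_j}{d_j}\,u_j . \tag{1.2}$$

The filter is *monotone* if $1\ge\varphi_1\ge\dots\ge\varphi_\nu\ge0$. Ridge regression has $\varphi_j=d_j/(d_j+\lambda)$. Truncation, or principal components regression, has weights $(1,\dots,1,0,\dots,0)$. Iterated ridge, gradient descent with steps at most $1/d_1$, and averages of these methods are also monotone.

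We wish to estimate the error at a new observation $(x_0,y_0)$,

$$T(\varphi)=E\big[(y_0-x_0^T\hat\beta(\varphi))^2\mid X,y\big]. \tag{1.3}$$

Put $T_0=Ey_0^2$.

Golub, Heath and Wahba [6] obtained GCV for ridge regression by rotating the data until $K$ is circulant and then applying Allen's PRESS [1]. The outcome is the trace formula

$$\frac1n\|(I-A)y\|^2\Big/\Big[\frac1n\operatorname{Tr}(I-A)\Big]^2, \tag{1.4}$$

where $A$ is the hat matrix. They proposed (1.4) for truncation and mixed methods as well, when $\operatorname{Tr}A$ is small compared with $n$. Li [13,14] proved asymptotic optimality for the error at the design points.

For ridge regression, (1.4) also estimates (1.3) when $\operatorname{Tr}A$ is of order $n$. See [8,17] and, for infinite-dimensional predictors, [16]. Patil, Wu and Tibshirani [18] showed that this is false for gradient descent. Example 1 below shows that it is false for truncation.

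Several substitutes are known when $p$ is proportional to $n$ and $\Sigma$ is bounded. Bellec and Tan [2] treat a fixed number of steps of an iterative method. Lecoiu, Mukherjee and Sur [11] give a GCV criterion for self-distilled ridge estimates. Closest to this paper, Lu, Goodhill and Hu [15] prove uniform consistency of ordinary PRESS over bounded sets of polynomial filters, of degree up to order $\log n$. They also observe numerically that replacing diagonal entries by traces works for gradient descent on Gaussian data. For polynomial filters that replacement gives our criterion, with the filter evaluated at the points $\mu_l$ below.

Approximations to the risk in terms of the unknown $\Sigma$ and $\beta$ are given by Cheng [3], for analytic filters in any dimension, and by Green and Romanov [7], for truncation in the proportional regime. Kim et al. [9] compare monotone filters up to constant factors.

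Our proposal is to carry over the construction of [6], and not its final formula. Put

$$t(z)=\sum_{j=1}^n\frac1{d_j-z}.$$

For $l\le\min(\nu,n-1)$ let $\mu_l$ be the unique zero of $t$ in $(d_{l+1},d_l)$, and let $a_l=1/t'(\mu_l)>0$. Sums over $l$ refer to these zeros. Define

$$V(\varphi)=\frac1n\sum_{j=1}^n\rho_j^2\,\tilde y_j^2,\qquad \rho_j=1-n\sum_l\frac{\varphi_l\,a_l}{\mu_l(d_j-\mu_l)} . \tag{1.5}$$

This criterion has no tuning constant and needs no estimate of $\sigma^2$ or $\Sigma$.

To describe its range of validity, let

$$s(\lambda)=\frac1n\sum_{j=1}^n\frac{\lambda}{d_j+\lambda},$$

which is the bracket in (1.4) for ridge regression. If $\nu=n$, set $\mu_n=d_n$; this point does not enter (1.5). Call an index $j\le\nu$ *$\kappa$-admissible* if $s(\mu_j)\ge\kappa$. Call a filter $\kappa$-admissible if it vanishes at all other indices. Every $j\le\min(\nu,(1-2\kappa)n)$ is admissible. If $d_n/(d_1+d_n)\ge\kappa$, all indices are, so stable interpolation is allowed.

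We shall show that $V-T$ is small, uniformly over the admissible monotone filters and over all models (1.1). Unlike the estimation results above, this covers discontinuous filters, an entire nonparametric class of them at once, and every covariance. There are three limitations. The data must be Gaussian. The error is measured against $T_0$. The exponent $1/30$ has not been optimized, and it falls well short of the $1/2$ known for special filters under further assumptions [15,16].

Section 2 derives (1.5). Section 3 proves a GCV theorem for complex ridge parameters and deduces the main theorem. Section 4 treats the choice of a filter and shows that arbitrary subsets cannot be allowed. Section 5 gives two examples.

## 2. The Criterion $V$ as PRESS in Circulant Coordinates

Write $G(z)=(K-zI)^{-1}$. Rotate the data first to the basis $u_j$ and then by the discrete Fourier matrix, as in [6]. Each new observation is $(w^*X,w^*y)$, where $w$ runs through an orthonormal basis of $\mathbb C^n$ with $|u_j^Tw|^2=1/n$ for all $j$. Hence $w^*G(z)w=t(z)/n$.

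Deleting this observation compresses $K$ to $w^\perp$. The vectors $e_l=G(\mu_l)w$ satisfy

$$w^*e_l=0,\qquad Ke_l=\mu_le_l+w,\qquad \|e_l\|^2=1/(na_l).$$

So the nonzero eigenvalues of the compression are the $\mu_l$, whichever observation is deleted. This fact is known in the geometry of polynomials [10,19].

Refit with weight $\varphi_l$ on the $l$th component. Since $w^*Ke_l=1$, the error in predicting the deleted response is

$$w^*y-\sum_l\frac{\varphi_l\,e_l^*y}{\mu_l\|e_l\|^2}=w^*\sum_j\rho_j\tilde y_ju_j .$$

Averaging the squared modulus over the $n$ choices of $w$ gives (1.5). The $\mu_l$ solve a secular equation [5]. Once they are found, $V$ costs $O(n^2)$ operations.

We shall use the partial fraction expansions

$$f_j(z):=\frac{n}{(d_j-z)t(z)}=1+\sum_l\frac{na_l}{(d_j-\mu_l)(z-\mu_l)} \tag{2.1}$$

and

$$-\frac1{t(z)}=\frac zn+\text{const}+\sum_l\frac{a_l}{\mu_l-z}. \tag{2.2}$$

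If $\varphi_l=\mu_l/(\mu_l+\lambda)$, then $\rho_j=f_j(-\lambda)$, and (1.5) is exactly (1.4) for ridge regression.

With $\eta=\operatorname{Im}z$ and $\|\cdot\|_F$ the Frobenius norm, put

$$r(z)=|t(z)|^2/\|G(z)\|_F^2,\qquad N(z)=\eta^2\|G(z)\|_F^2=\eta\operatorname{Im}t(z).$$

At $z=-\lambda$, $r$ equals $[\operatorname{Tr}(I-A)]^2/\operatorname{Tr}(I-A)^2$, an effective number of residual degrees of freedom. For $\eta>0$,

$$N\le r,\qquad \eta|t|=\sqrt{rN}. \tag{2.3}$$

Taking imaginary parts in (2.2), and then letting $z\to d_j$, gives

$$\sum_l\frac{a_l}{|\mu_l-z|^2}\le\frac1{r(z)},\qquad \sum_l\frac{a_l}{(\mu_l-d_j)^2}\le1 . \tag{2.4}$$

Finally, let $z=\tau e^{i\theta}$ with $0<\theta\le\pi$. For $d\ge0$,

$$|d-z|^2=(d-\tau)^2\cos^2(\theta/2)+(d+\tau)^2\sin^2(\theta/2). \tag{2.5}$$

The numbers $1/(d_j-z)$ lie in a cone of opening $\pi-\theta$. Thus $|t(z)|\ge\sin(\theta/2)\sum_j|d_j-z|^{-1}$, and (2.5) yields

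$$r(z)\ge n\,s(\tau)\sin^3(\theta/2). \tag{2.6}$$

## 3. Properties of $V$

The letters $C,c$ denote positive absolute constants. We may assume that $n$ is large. In the proofs we scale $y$ so that $T_0=1$.

Diagonalize $\Sigma$ and regard the noise as one more coordinate. Then

$$K=ZLZ^T,\qquad y=Zb,\qquad \|b\|^2=T_0,$$

where $Z$ has independent standard normal entries and $L=\operatorname{diag}(\ell_1\ge\ell_2\ge\dots\ge0)$. By adding coordinates with $\ell_i=b_i=0$, we may suppose that $Z$ has more than $n$ columns. The prediction error of an estimate $X^T\alpha$ is $\|b-LZ^T\alpha\|^2$. Define

$$h(z)=b-LZ^TG(z)y,\qquad \hat h(z)=\sqrt n\,G(z)y/t(z).$$

At $z=-\lambda$, $\|h\|^2$ is the prediction error of ridge regression and $\|\hat h\|^2$ is (1.4).

**Theorem 1. (GCV for complex ridge parameters)** *Let $C_0\log^4n\le R\le n$, where $C_0$ is a large absolute constant, and put $\delta=(\log^4n/R)^{1/6}$. In model (1.1), with probability at least $1-C/n$,*

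$$\big|\langle h(z),h(z')\rangle-\langle\hat h(z),\hat h(z')\rangle\big|\le C\delta\,\|\hat h(z)\|\,\|\hat h(z')\| \tag{3.1}$$

*for all complex $z,z'$ outside the spectrum of $K$ with $r(z)\ge R$ and $r(z')\ge R$.*

The uniformity in $z$ comes from the following lemma.

**Lemma 1.** *Let $v(z)$ be a nonrandom vector polynomial of degree at most $n$, divided by a scalar polynomial. Up to factors of modulus one, the unit vectors $v(z)/\|v(z)\|$ have an $n^{-2}$-net with at most $Cn^5$ points. Let $S$ be a random linear map on the span of the values of $v$.*

*(a) Let $1/n\le\delta\le1$. Suppose each fixed $u$ satisfies $|\|Su\|^2-\|u\|^2|\le\delta\|u\|^2$ with probability at least $1-n^{-12}$. Then, with probability at least $1-Cn^{-2}$, for all $z,z'$,*

$$|\langle Sv(z),Sv(z')\rangle-\langle v(z),v(z')\rangle|\le C\delta\|v(z)\|\|v(z')\|.$$

*(b) Suppose each fixed $u$ satisfies $\|Su\|\le\delta\|u\|$ with probability at least $1-n^{-12}$. Then, with probability at least $1-Cn^{-2}$, $\|Sv(z)\|\le2\delta\|v(z)\|$ for all $z$.*

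**Proof.** The closure of the image of $v$ in complex projective space is a point or an algebraic curve of degree at most $n$. We use two classical facts [4]. By Wirtinger's theorem such a curve has area at most $Cn$. By Lelong's inequality it has area at least $c\varrho^2$ in each ball of radius $\varrho\le1$ centered on it. Both constants are independent of the dimension. So a maximal $n^{-2}$-separated subset has at most $Cn^5$ points.

The span has dimension at most $n+1$. Apply the hypothesis to an orthonormal basis of it. This bounds $\|S\|$ by $C\sqrt n$ in (a) and by $C\delta\sqrt n$ in (b). Apply it also to the net points, and in (a) to $u\pm u'$ and $u\pm iu'$ for pairs of net points. Polarization and approximation by the net finish the proof. ∎

The concentration inequalities used below can be found in [22]. For a standard normal vector $g$ and a fixed complex matrix $M$, with probability at least $1-n^{-14}$,

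$$|g^TMg-\operatorname{Tr}M|\le C\log n\,\|M\|_F,\qquad \big|\|Mg\|-\|M\|_F\big|\le C\sqrt{\log n}\,\|M\| . \tag{3.2}$$

Also, for $q\ge C\log n$, a normalized Gaussian map or random projection into $q$ dimensions preserves the squared norm of a fixed vector or matrix up to relative error $C\sqrt{\log n/q}$, with the same probability.

**Proof of Theorem 1.** We compare both sides with a random validation sample, which exists only in the proof. Let $q$ be an even integer nearest to $(R/\log n)^{1/3}$. Then $\sqrt{\log n/q}$ and $q\log n/\sqrt R$ are both at most $C\delta$.

Let $(W_1,W)$ be a uniformly distributed orthogonal matrix, independent of $Z$, in which $W$ has $q$ columns. Given this matrix, $Z_1=W_1^TZ$ and $Z_2=W^TZ$ are independent standard normal matrices.

First condition on $Z$. For $w$ uniform on the sphere and $M$ symmetric, apply (3.2) to the traceless part of $M$. It gives $|w^TMw-\operatorname{Tr}M/n|\le C\log n\|M\|_F/n$. By polarization the same bound holds for each entry of $W^TMW-(\operatorname{Tr}M/n)I$. Lemma 1(b), applied to $G(z)$, shows that whenever $r(z)\ge R$,

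$$W^TG(z)W=\frac{t(z)}n(I+\Delta),\qquad \|\Delta\|_F\le C\delta\le\tfrac12 . \tag{3.3}$$

By Lemma 1(a), $\sqrt{n/q}\,W^T$ preserves the inner products of the vectors $\hat h(z)$, with error as in (3.1).

Since $W^TGW$ is invertible, $G_1=(Z_1LZ_1^T-zI)^{-1}$ exists. Put

$$h^W=b-LZ_1^TG_1Z_1b,\qquad M=L-LZ_1^TG_1Z_1L .$$

These are rational functions of $z$ which do not involve $Z_2$. Block elimination gives

$$Z_2MZ_2^T-zI=(W^TGW)^{-1},\qquad h=h^W-MZ_2^TW^TGy, \tag{3.4}$$

$$Z_2h^W=(W^TGW)^{-1}W^TGy=(I+\Delta)^{-1}\sqrt n\,W^T\hat h . \tag{3.5}$$

Now condition on $Z_1$. By Lemma 1(a), $Z_2/\sqrt q$ preserves the inner products of the vectors $h^W(z)$ with relative error $C\delta$. Together with (3.5), this proves (3.1) with $h^W$ in place of $h$.

It remains to compare $h^W$ with $h$. Split the rows of $Z_2$ into equal halves $Z_a,Z_b$. Lemma 1(a), applied to the matrices $M(z)$, gives for all $z$

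$$\|MZ_2^T\|_F\le C\sqrt q\,\|M\|_F,\qquad \|Z_aMZ_b^T\|_F\ge cq\|M\|_F .$$

By (3.3) and (3.4), $Z_aMZ_b^T$ is an off-diagonal block of $(n/t)(I+\Delta)^{-1}$. Hence $\|M\|_F\le C\delta n/(q|t|)$. Also $\|W^TGy\|\le C\sqrt q\,|t|\,\|\hat h\|/n$. So (3.4) gives $\|h-h^W\|\le C\delta\|\hat h\|$, and (3.1) follows. The event (3.1) does not involve $W$, which completes the proof. ∎

We now state the main result. With $\varphi_0=1$ and $\varphi_{\nu+1}=0$, let

$$|\varphi|=\sum_{k=0}^\nu|\varphi_k-\varphi_{k+1}| .$$

Every monotone filter has $|\varphi|=1$.

**Theorem 2. (GCV for spectral filters)** *Let $n^{-1/10}\le\kappa\le1/2$. In every model (1.1), with probability at least $1-Cn^{-1/30}$,*

$$|V(\varphi)-T(\varphi)|\le C\kappa^{-6}n^{-1/30}\,|\varphi|^2\,T_0 \tag{3.6}$$

*for all $\kappa$-admissible filters $\varphi$ simultaneously.*

The proof writes a truncation as an average of complex ridge estimates over a circle. Theorem 1 handles the circle except for a short arc where it crosses the spectrum. Two lemmas control that arc. The first uses the familiar split of the covariance into a head and a tail, as in [21].

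**Lemma 2.** *Let $n^{-1/10}\le\kappa\le1/2$ and $B=C\kappa^{-5}$. With probability at least $1-C/n$, for every $\tau>0$ with $s(\tau)\ge\kappa/2$ and every $\alpha\in\mathbb C^n$,*

$$\|LZ^T\alpha\|^2\le\frac Bn\,\alpha^*K(K+\tau I)\alpha\le\frac Bn\|(K+\tau I)\alpha\|^2 . \tag{3.7}$$

**Proof.** Let $H=\lceil(1-\kappa/4)n\rceil$. Let $Z_H$ consist of the first $H$ columns of $Z$, and let $K'$ be the contribution of the other columns to $K$. Two Gaussian singular value bounds [22] hold with the stated probability. The smallest singular value of $Z_H$ is at least $c\kappa\sqrt n$. The square roots of all $n$ eigenvalues of $K'$ lie within $C\sqrt{n\ell_H}$ of $(\sum_{i>H}\ell_i)^{1/2}$.

From $\kappa/2\le s(\tau)\le\kappa/4+\tau/d_H$ we get $d_H\le4\tau/\kappa$. Since $d_H\ge c\kappa^2n\ell_H$, we have $n\ell_H\le C\tau\kappa^{-3}$. The smallest eigenvalue of $K'$ is at most $d_H$, so $\|K'\|\le C\tau\kappa^{-3}$.

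Split $LZ^T\alpha$ into its first $H$ coordinates $v$ and the rest $v'$. Then

$$\|v'\|^2\le\ell_H\,\alpha^*K\alpha,\qquad Z_Hv=K\alpha-K'\alpha,\qquad \|K'\alpha\|^2\le\|K'\|\,\alpha^*K\alpha .$$

Combining these bounds gives (3.7). ∎

Define decreasing cut points by

$$\tau_0=2d_1,\qquad \tau_k=(d_{k+1}+\mu_k)/2\quad(1\le k\le\nu).$$

For the rest of this section $R=n^{1/3}$. A *test point* is a point $z$ with $\eta>0$ and $r(z)\le R$ which is of one of two kinds:

1. $|z-\tau_k|\le2\eta$ for some $k$;
2. $\operatorname{Re}z=d_j$ for some $j\le\nu$ with $\mu_j<d_j/2$.

The next lemma takes the place of an eigenvalue gap assumption. It says that little of $y$ lies near a test point.

**Lemma 3.** *Choose at most $2n+1$ test points as functions of $K$, and let*

$$\Omega(v)=\max_z\,(1+N(z))\,\eta^2\|G(z)v\|^2$$

*over these points. Then $E\,\Omega(y)\le Cn^{8/9}\log^3n\;T_0$.*

**Proof.** *Step 1. Reduction to one column.* Changing the signs of the columns $g_i$ of $Z$ preserves $K$ and the law of $Z$. Average over these signs in $y=\sum b_ig_i$. The Khintchine–Kahane inequality [12] says that the $k$th moment norm of a Rademacher sum of vectors is at most $C\sqrt k$ times its second moment norm. With $k$ of order $\log n$ it gives

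$$E\,\Omega(y)\le C\log n\sum_ib_i^2\,E\,\Omega(g_i).$$

Put $\gamma_0=(R\log n/n)^{1/6}$. It suffices to prove that each column $g$ satisfies

$$E\,\Omega(g)\le CR^2+Cn\gamma_0\log n. \tag{3.8}$$

Write $K=K_0+\ell gg^T$, and condition on $K_0$, which is independent of $g$. Let $G_0$, $t_0$ and $d^0_i$ be its resolvent, the trace of that resolvent, and its eigenvalues. Put

$$F(z)=g^TG_0(z)g,\qquad m(z)=\eta^2\|G(z)g\|^2=\sum_j\frac{\eta^2(u_j^Tg)^2}{|d_j-z|^2}.$$

We use the rank-one formula $Gg=G_0g/(1+\ell F)$, in the manner of [20]. Since $\operatorname{Im}F=\eta\|G_0g\|^2$, it gives

$$m\le\frac{\eta|F|}{|1+\ell F|^2},\qquad \ell^2\|G_0g\|^2\,m\le1,\qquad \eta|t-t_0|\le1 . \tag{3.9}$$

Outside an event of probability $Cn^{-2}$ we have $\|g\|^2\le2n$ and, for all $z$,

$$|F-t_0|\le C\log n\,\|G_0\|_F,\qquad \|G_0\|_F\le\|G_0g\|+C\sqrt{\log n}\,\|G_0\| . \tag{3.10}$$

The first bound follows from (3.2) and Lemma 1(b). The second follows from (3.2) on the net of Lemma 1, since the approximation error is at most $Cn^{-3/2}\|G_0\|_F\le C\|G_0\|$. Because $\Omega(g)\le(1+R)\|g\|^2$, the exceptional event contributes at most $CR$ to (3.8). We work outside it.

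*Step 2. Large mass forces a resonance.* Let $z$ be a test point and put $N_+=1+N(z)\le2R$. By (2.3), (3.9) and (3.10),

$$\eta|F|\le C\sqrt{RN_+}\le CR.$$

Suppose $m(z)\ge C_2R$, with $C_2$ large. Then (3.9) gives $|1+\ell F(z)|\le1/10$. Hence $\ell>0$ and $\eta\le C\ell\sqrt{RN_+}$. Using (3.9) and (3.10) again,

$$N_+\le2+\eta^2\|G_0\|_F^2\le \frac{CRN_+}{m(z)}+C\log n .$$

For $C_2$ large, the first term on the right can be absorbed. Thus

$$|1+\ell F(z)|\le\tfrac1{10},\qquad N_+\le C\log n,\qquad \eta\le C\ell\sqrt{R\log n}. \tag{3.11}$$

Let $m^*\le2n$ be the maximum of $m$ over the chosen points. We have shown that $\Omega(g)\le CR^2+Cm^*\log n$, and that $m^*\le C_2R$ if $\ell=0$. So assume $\ell>0$. By integration in $\gamma$, (3.8) will follow if the event $m^*\ge\gamma n$ has probability at most $C(\gamma_0/\gamma)^3$ for $\gamma_0\le\gamma\le2$.

*Step 3. An isolated resonance avoids the test points.* Fix such a $\gamma$, and put $D=C_1\ell\sqrt{R\log n/\gamma}$ with $C_1$ large. Let $\mathcal B$ be the event that

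$$m(d_i^0+\mathrm iD)\ge\gamma n/4\quad\text{for some }i .$$

We claim that $m^*\ge\gamma n$ implies $\mathcal B$.

Suppose that $\mathcal B$ fails and that $m(z)\ge\gamma n$ at a test point. Let $d_j$ be the eigenvalue of $K$ nearest to $z$. Since $m(z)\le2n\eta^2/|d_j-z|^2$, (3.11) gives

$$\eta\le|d_j-z|\le D/100 .$$

For real $x$ with $|x-d_j|\le D$, comparison of the summands of $m$ gives $m(x+\mathrm iD)\ge m(z)/4$. So $K_0$ has no eigenvalue within $D$ of $d_j$. By interlacing, $d_j$ is simple and is the only eigenvalue of $K$ there.

Let $x=d_j\pm D/4$. By (3.9),

$$\|G_0(x)g\|\le C\|G_0(z)g\|\le C/(\ell\sqrt{\gamma n}).$$

The resolvent identity and (3.10) then give

$$|F(x)-F(z)|\le\frac{CD}{\ell^2\gamma n},\qquad |t_0(x)-F(x)|\le C\log n\Big(\frac1{\ell\sqrt{\gamma n}}+\frac{\sqrt{\log n}}D\Big).$$

The eigenvalues of $K$ and $K_0$ alternate, and all are at least $D/4$ from $x$. Hence $|t(x)-t_0(x)|\le8/D$.

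Each of these three bounds is $o(1/\ell)$, uniformly in $\gamma$. By (3.11), therefore, $t(d_j\pm D/4)<0$. Now $t$ increases from $-\infty$ to $+\infty$ between consecutive poles, and is positive below the spectrum. It follows that $j<n$ and

$$d_{j+1}\le d_j-D,\qquad \mu_j>d_j-D/4,\qquad \mu_{j-1}>d_j+D/4\ \text{ if }j>1 .$$

So every $\tau_k$ is at least $D/8$ from $d_j$, and $z$ is not of the first kind. Also $d_j\ge D$, so $\mu_j\ge3d_j/4$ and $z$ is not of the second kind. This contradiction proves the claim.

*Step 4. Resonances are usually isolated.* Let $\xi_i$ be the coordinates of $g$ in an eigenbasis of $K_0$. They are independent standard normal variables. If the index $i$ causes $\mathcal B$, the middle inequality of (3.9) gives

$$|\xi_i|\le\frac{2D}{\ell\sqrt{\gamma n}}\le\frac{C\gamma_0^3}{\gamma}\le1 . \tag{3.12}$$

Put $D'=\ell\sqrt n\ge D$ and $m_i=m(d_i^0+\mathrm iD')$. Since $m$ increases with $\eta$, we also have $m_i\ge\gamma n/4$.

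Move $\xi_i$ to any value in $[\frac12,1]$, keeping the other coordinates fixed. This changes $g$ by at most $2$ in norm, and $K$ by at most $CD'$. By the resolvent identity, $m_i\ge c\gamma n$ still holds after the change. Compare the probability of (3.12) with that of $\xi_i\in[\frac12,1]$, given the other coordinates. We obtain

$$P(\mathcal B,\ \|g\|^2\le2n)\le\frac{C\gamma_0^3}{\gamma}\cdot\frac{E\sum_i\xi_i^2m_i^2}{(\gamma n)^2}. \tag{3.13}$$

For $|x-d_i^0|\le D'$ we have $m(x+\mathrm iD')\ge m_i/4$. With integrands evaluated at $x+\mathrm iD'$, (3.9) therefore gives, for every $g$,

$$\sum_i\xi_i^2m_i^2\le C\int D'\|G_0g\|^2m^2\,dx\le\frac{CD'}{\ell^2}\int m\,dx=\frac{C\pi D'^2}{\ell^2}\|g\|^2 .$$

The expectation is at most $Cn^2$. So (3.13) is at most $C(\gamma_0/\gamma)^3$, as required. ∎

**Proof of Theorem 2.** Let $k$ be zero or admissible. Then $s(\tau_k)\ge\kappa/2$. Let $h_k$ and $\hat h_k$ be the averages of $h(z)$ and $\hat h(z)$ over the circle $z=\tau_ke^{i\theta}$.

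For $x\ge0$, the average of $1/(x-z)$ is $1/x$ if $x>\tau_k$, and is $0$ if $x<\tau_k$. Both $d_j>\tau_k$ and $\mu_j>\tau_k$ are equivalent to $j\le k$. By (2.1), therefore,

$$T(\varphi)=\Big\|\sum_k(\varphi_k-\varphi_{k+1})h_k\Big\|^2,\qquad V(\varphi)=\Big\|\sum_k(\varphi_k-\varphi_{k+1})\hat h_k\Big\|^2 .$$

It suffices to show that

$$|\langle h_k,h_{k'}\rangle-\langle\hat h_k,\hat h_{k'}\rangle|\le C\kappa^{-6}n^{-1/30}. \tag{3.14}$$

Let $\theta_k$ be the largest $\theta\in(0,\pi]$ with $r(\tau_ke^{i\theta})\le R$, or zero if there is none. By (2.6),

$$\theta_k\le C\big(R/(n\kappa)\big)^{1/3}=o(1). \tag{3.15}$$

If $\theta_k>0$, then $z_k=\tau_ke^{i\theta_k}$ has $r(z_k)=R$ and is a test point. For later use, add a test point $d_j+i\eta$ for each $j\le\nu$ with $\mu_j<d_j/2$. This is possible because $r(d_j+i\eta)\to1$ as $\eta\to0$.

By Lemma 3 and Markov's inequality, with probability at least $1-Cn^{-1/30}$ we have (3.1), (3.7), and

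$$\|y\|^2\le2n,\qquad \Omega(y)\le n^{13/14}. \tag{3.16}$$

The rest of the proof is deterministic.

*The long arc.* Let $h_k^\circ$ and $\hat h_k^\circ$ be the contributions of $|\theta|>\theta_k$ to the two averages. On this arc $\|h\|$ and $\|\hat h\|$ agree within a factor of two, by (3.1). By (3.7) and (2.5), $\|h\|\le C\sqrt B/|\theta|$. Also $\|\hat h\|\le\sqrt{n/r}\,\|y\|\le Cn$. So both norms have integral at most $C\sqrt B\log n$ over the arc. Integrating (3.1) gives

$$|\langle h^\circ_k,h^\circ_{k'}\rangle-\langle\hat h^\circ_k,\hat h^\circ_{k'}\rangle|\le CB\,n^{-1/18}\log^3n . \tag{3.17}$$

*The short arc.* Suppose $\theta_k>0$. Write $\tau=\tau_k$ and $\eta=\operatorname{Im}z_k\asymp\tau\theta_k$. For $x\ge0$ with $x\ne\tau$,

$$\Big|\int_{-\theta_k}^{\theta_k}\frac{d\theta}{x-z}\Big|\le\frac{C\theta_k}{|x-z_k|},\qquad \Big|\int_{-\theta_k}^{\theta_k}\frac{z_k-z}{x-z}\,d\theta\Big|\le\frac{C\theta_k\eta}{|x-z_k|}. \tag{3.18}$$

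If $|x-\tau|\ge2\tau\theta_k$, both bounds follow by taking absolute values. Otherwise $|x-z_k|\asymp\eta$. The imaginary part of $1/(x-z)$ is odd in $\theta$, and by (2.5) its real part is bounded in modulus by

$$C\,\frac{|x-\tau|+\tau\theta^2}{(x-\tau)^2+\tau^2\theta^2}.$$

This has integral at most $C/\tau$, which proves the first bound. The second follows from $(z_k-z)/(x-z)=1+(z_k-x)/(x-z)$.

Now apply (3.7), the first bound in (3.18), and $d+\tau\le|d-z_k|+2\tau$. We find

$$\|h_k-h_k^\circ\|+\theta_k\|h(z_k)\|\le C\sqrt B\,\big(\theta_k+\eta\|G(z_k)y\|/\sqrt n\big). \tag{3.19}$$

The $j$th coordinate of $\hat h(z)$ in the eigenbasis of $K$ is $f_j(z)\tilde y_j/\sqrt n$. By (2.1) and the second bound in (3.18),

$$\Big|\int_{-\theta_k}^{\theta_k}\big(f_j(z)-f_j(z_k)\big)d\theta\Big|\le C\theta_k\eta\,n\sum_l\frac{a_l}{|d_j-\mu_l|\,|\mu_l-z_k|^2}.$$

Use $|d_j-z_k|\le|d_j-\mu_l|+|\mu_l-z_k|$, the Cauchy–Schwarz inequality and (2.4). They show that the last sum is at most $2/(\sqrt R\,|d_j-z_k|)$. By (2.3), the right side is then at most $C\theta_k\sqrt{N(z_k)}\,|f_j(z_k)|$. Hence

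$$\|\hat h_k-\hat h_k^\circ\|\le C\sqrt{1+N(z_k)}\;\theta_k\|\hat h(z_k)\| .$$

Theorem 1 applies at $z_k$, so $\|\hat h(z_k)\|\le2\|h(z_k)\|$. Therefore (3.15), (3.16) and (3.19) give

$$\|h_k-h_k^\circ\|+\|\hat h_k-\hat h_k^\circ\|\le C\sqrt B\Big(\sqrt R\,\theta_k+\sqrt{\Omega(y)/n}\Big)\le C\sqrt B\,\kappa^{-1/3}n^{-1/28}.$$

Combine this with (3.17) and with $\|h_k^\circ\|,\|\hat h_k^\circ\|\le C\sqrt B\log n$. Since $B=C\kappa^{-5}$, we obtain (3.14). ∎

## 4. GCV in the Choice of a Filter

The function $V$ is a convex quadratic in $\varphi$. Minimizing it over all admissible monotone filters is therefore a quadratic program. Theorem 2 immediately gives the following.

**Corollary 1.** *Let $\hat\varphi$ minimize $V$ over any family of $\kappa$-admissible monotone filters. The family may depend on the data. On the event of Theorem 2,*

$$T(\hat\varphi)\le\inf_\varphi T(\varphi)+C\kappa^{-6}n^{-1/30}T_0,$$

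*where the infimum is over the same family.*

**Remark.** Since $T\ge\sigma^2$, the ratio $T(\hat\varphi)/\inf T$ tends to one in probability for fixed $\kappa$, uniformly over all models (1.1) with $T_0/\sigma^2$ bounded.

Ridge regression and gradient descent give small positive weights to every component, including inadmissible ones. Those weights can be ignored when computing $V$. Let $\varphi^\kappa$ be $\varphi$ with its inadmissible entries set to zero.

**Corollary 2.** *Let $n^{-1/10}\le\kappa\le\kappa_0\le1/2$. In model (1.1), with probability at least $1-Cn^{-1/30}$,*

$$|V(\varphi^\kappa)-T(\varphi)|\le C\kappa_0^{-6}\big(\sqrt\kappa+\kappa^{-6}n^{-1/30}\big)T_0$$

*for every $\lambda>0$ with $s(\lambda)\ge\kappa_0$ and every monotone $\varphi$ with $\varphi_j\le d_j/\lambda$ for all $j$. For fixed $\kappa_0$ and $\kappa=n^{-1/200}$, the coefficient of $T_0$ tends to zero.*

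**Proof.** Work on the event used for Theorem 2, and apply Lemma 2 also at level $\kappa_0$. We have $\varphi_j^2(1+\lambda/d_j)\le2\varphi_j$. So (3.7) gives $T(\varphi),T(\varphi^\kappa)\le C\kappa_0^{-5}$, and

$$\big(\sqrt{T(\varphi)}-\sqrt{T(\varphi^\kappa)}\big)^2\le\frac{C\kappa_0^{-5}}n\sum_{j\text{ inadmissible}}\varphi_j\tilde y_j^2 .$$

For $\mu\le\lambda$ we have $s(\mu)\ge(\mu/\lambda)s(\lambda)$. Hence every inadmissible $j$ has $\mu_j\le\lambda\kappa/\kappa_0$.

Every inadmissible index after the first has $d_j\le\mu_{j-1}$, and so $\varphi_j\le\kappa/\kappa_0$. For the first there are two cases. If $d_j\le2\mu_j$, then $\varphi_j\le2\kappa/\kappa_0$. Otherwise $\tilde y_j^2\le\Omega(y)$, by the test point of the second kind.

By (3.16), the sum is at most $Cn(\kappa/\kappa_0+n^{-1/14})$. Now apply Theorem 2 to $\varphi^\kappa$. ∎

The condition $\varphi_j\le d_j/\lambda$ holds for ridge parameters at least $\lambda$, and for truncation at eigenvalues at least $\lambda$. It holds for gradient descent on $\frac12\|y-X\beta\|^2$, started at zero, with steps at most $1/d_1$ and total step length at most $1/\lambda$. It also holds for all averages of these.

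In [6] the retained singular values may form any subset. Such filters can have $|\varphi|$ of order $n$, and then no criterion is uniformly accurate.

**Theorem 3.** *Let $n$ be large and even, $p=n/2$, $\Sigma=I$ and $\sigma=1$, so that every filter is $\frac14$-admissible. For any estimate $\hat T(\varphi)$ computed from the data, there is a $\beta$ with $\|\beta\|\le1$ for which*

$$P\Big(\max_{\varphi\in\{0,1\}^p}|\hat T(\varphi)-T(\varphi)|\ge c\Big)\ge\tfrac13 .$$

**Proof.** Give $\beta$ the prior $\mathcal N(0,I/n)$. Let $\beta'$ be a draw from the posterior, independent of $\beta$ given the data. Use the right singular vectors of $X$ as coordinates. The values of $T(\varphi)$ under $\beta$ and under $\beta'$ differ by

$$\|\beta\|^2-\|\beta'\|^2-2\sum_{j\le p}\varphi_j\tilde y_j(\beta_j-\beta_j')/\sqrt{d_j}.$$

The largest modulus of this difference over $\{0,1\}^p$ is at least $\sum_j|\tilde y_j||\beta_j-\beta_j'|/\sqrt{d_j}$.

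Given $X$, the variables $\tilde y_j$ and $\beta_j-\beta_j'$ are independent centered normals, with variances $1+d_j/n$ and $2/(n+d_j)$. With probability tending to one, $d_1\le4n$ and the sum exceeds a constant $2c$. On that event $\hat T$ errs by at least $c$ for one of $\beta,\beta'$.

By symmetry it errs for $\beta$ with probability at least $\frac12-o(1)$. Since $P(\|\beta\|\le1)\to1$, the result follows. ∎

## 5. Two Examples

**Example 1. Truncation.** Let $\Sigma=I$, $\beta=0$, $\sigma=1$ and $p/n\to\infty$, and retain the first $n/2$ components. All the $d_j$ are $p(1+o(1))$ in probability, so

$$T=1+\sum_{j\le n/2}\tilde y_j^2/d_j\to1 .$$

The trace formula (1.4) equals $(4/n)\sum_{j>n/2}\tilde y_j^2$, which tends to $2$. The criterion (1.5) tends to $1$, by Theorem 2 with $\kappa=1/4$.

**Example 2. Gradient flow.** For this analytic filter, Theorem 1 gives a better rate and no weights need be discarded. Let $\psi(x)=1-e^{-x/\lambda}$. Compute $T$ with weights $\psi(d_j)$, and $V$ with weights $\psi(\mu_l)$.

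Let $\Gamma$ be the positively oriented boundary of $\{|z|<\lambda\}\cup\{|\arg z|<\pi/4\}$. Contours of this type are used in [3]. By Cauchy's formula and (2.1), $T$ and $V$ are the squared norms of

$$\frac1{2\pi i}\int_\Gamma e^{-z/\lambda}h(z)\frac{dz}z\qquad\text{and}\qquad\frac1{2\pi i}\int_\Gamma e^{-z/\lambda}\hat h(z)\frac{dz}z .$$

Suppose $s(\lambda)\ge\kappa$, with $\kappa$ as in Theorem 2. On $\Gamma$ we have $r\ge cn\kappa$ by (2.6), and $\|h\|\le C\sqrt{BT_0}$ by (3.7) and (2.5). Also $\int_\Gamma|e^{-z/\lambda}|\,|dz/z|\le C$. Theorem 1 with $R=cn\kappa$ now gives

$$|V-T|\le C\kappa^{-6}\,(\log^4n/n)^{1/6}\,T_0$$

for all such $\lambda$ at once, with probability at least $1-C/n$, in every model (1.1).
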